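# Score Estimation and Distribution Recovery Below the Noise Level of Low-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models adapt to low-dimensional data when the training examples are clean. In many applications every example already carries Gaussian noise of level $\sigma$, and the goal is to generate at a smaller level $\tau$. This paper determines the statistical and computational cost of that task, up to logarithmic factors in the exponent. We assume only that the clean data in $\mathbb R^D$ have bounded support with metric entropy $H$ at scale $\tau$. We prove a stability inequality for the backward heat flow that does not involve $D$. We then learn the scores at all levels above $\tau$, together with an $\epsilon$-accurate sampler, in time $\mathrm{poly}(D)\cdot(e^H/\epsilon)^{O(\kappa\log(e\kappa))}$, where $\kappa=\sigma^2/\tau^2$. A lower bound shows that the exponent is nearly optimal. As a consequence, the minimax Wasserstein error for recovering a distribution on an unknown $d$-dimensional set of radius $R$ is $d\min\{\sigma/\sqrt{\log n},\,R/\log n\}$, up to powers of $\log\log n+|\log(R/\sigma)|$. A polynomial-time estimator attains it.

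## 1 Introduction

A diffusion model is trained by adding noise to examples and learning to remove it. Chen et al. (2023) showed that, for data on an unknown linear subspace, the resulting score and distribution estimates converge at rates governed by the subspace dimension. Their theory takes the training examples to be clean.

In microscopy, astronomy and medical imaging, clean examples are often unavailable. The learner sees $\theta+\sigma Z$, where $\theta$ is the signal and $Z$ is standard Gaussian. Adding noise produces training data for every level above $\sigma$. There are no data for the levels below $\sigma$, which the backward process must cross to produce a clean output. This raises two questions.

*Q1. Does the noisy distribution determine the cleaner ones stably, with constants that depend only on the intrinsic dimension?*

*Q2. Can the missing scores and the clean distribution be learned efficiently? How many samples and how much time does this take?*

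Classical tools do not settle either question. Fourier inversion has constants exponential in the ambient dimension $D$. Principal component analysis does not remove them, since even a curve can span $\mathbb R^D$. The noise has length $\sigma\sqrt D$, so nearest neighbors among the samples may reveal little about the signals.

We answer both questions under a covering assumption, with no smoothness, reach, separation or density condition. Write $\kappa=\sigma^2/\tau^2$, and let $H$ be the metric entropy of the support at scale $\tau$. Our contributions are the following.

- **Stability.** Locally, the density at level $\tau$ is close to a fixed signed combination of dilated densities at levels above $\sigma$ (Lemma 1). Hence total variation distance $\delta$ at level $\sigma$ implies distance at most $6e^H\delta^{1/(C\kappa\log(e\kappa))}$ at level $\tau$, for every $D$ (Theorem 1).
- **Score estimation.** We learn the distribution at level $\tau$ and all scores above it. For fixed $\kappa$, the time is polynomial in $D$, $e^H$ and $1/\epsilon$ (Theorem 2). Up to logarithmic factors in the exponent, no estimator uses fewer samples, whatever its running time (Theorem 3).
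- **Distribution recovery.** We find the minimax Wasserstein rate for the clean distribution, including its dependence on the intrinsic dimension, and attain it in polynomial time (Theorem 4).

### 1.1 Related work

For clean data, the analysis of Chen et al. (2023) has been sharpened and extended to manifolds and more general sets (Oko et al., 2023; Tang and Yang, 2024; Azangulov et al., 2024; Chakraborty et al., 2026; Zhang et al., 2026). Our covering assumption is essentially the intrinsic dimension used for samplers by Li and Yan (2024) and Chen et al. (2026).

Daras et al. (2024) train below the noise level with a consistency loss, justified at the population level. Daras et al. (2025) give sample bounds for finite mixtures, and Lu et al. (2025) connect the task to the slow rates of deconvolution. Those rates are known in fixed dimension (Fan, 1991; Dedecker and Michel, 2013; Wu and Yang, 2020). Hölder stability of the backward heat equation is also classical in fixed dimension (John, 1960).

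The closest algorithms concern Gaussian mixtures. Gatmiry et al. (2024) learn the *noisy* distribution in quasi-polynomial time, under a covering assumption and a minimum-mass condition. Diakonikolas and Kane (2024), building on Liu and Li (2022), do so in polynomial time for $k$ means in a ball of radius $O(\sqrt{\log k})$. They also recover well-separated means. For recent density estimators for finite mixtures, see Do and Dao (2026) and arXiv:2612.38154. We need a density estimator at level $\sigma$ and prove the version we use, but our subject is $\tau<\sigma$. For continuous data in that regime, we know of no earlier guarantee polynomial in both $D$ and the covering number.

Several ideas are borrowed:

- Adding noise and extrapolating back is the principle of SIMEX (Cook and Stefanski, 1994). Complex analysis plays a similar role in population recovery (Moitra and Saks, 2013; De et al., 2016).
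- Refining centers across noise levels is due to Gatmiry et al. (2024). We analyze it with the drift of Föllmer (1985).
- Recursive compression of moment tensors comes from Liu and Li (2022) and Diakonikolas and Kane (2024).
- The square-root trace bound in Lemma 7 extends an idea of Diakonikolas et al. (2025).

The main new ingredient is Lemma 1, which extrapolates along rays and thereby removes $D$.

**Notations.** We write $\phi_s$ for the density of $\mathsf N(0,s^2I_D)$, $\phi=\phi_1$, and $\mathbb B(c,r)$ for a closed ball. Vectors and tensors carry the Euclidean norm. For measures, $\nu\le P$ means setwise domination, $|\nu|$ is the total mass, and $\pi_\sharp\nu$ is a pushforward. The letter $C$ denotes an absolute constant that may change from line to line.

## 2 Preliminaries

**Forward and backward processes.** Let $P$ be the clean distribution and $P_t=P*\mathsf N(0,t^2I_D)$, with density $p_t$. Brownian motion started from $P$ has law $P_t$ at time $t^2$. Its time reversal has the score $\nabla\log p_t$ as drift. The Ornstein–Uhlenbeck formulation differs by a rescaling of space and time.

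**Noisy training data.** We observe independent samples from $P_\sigma$, with $\sigma$ known. The target level $\tau\le\sigma$ plays the role of the early stopping time, and $\kappa=\sigma^2/\tau^2$.

**Computation.** We count real arithmetic operations, and allow elementary functions, random draws and symmetric eigendecomposition. The *cost* of a procedure bounds its sample size, its expected running time, and the time to evaluate any function it returns. Each call uses fresh samples. A call that exceeds its stated bounds on dimensions or iterations is aborted and counted as a failure.

We often use one estimate. Since $\int\phi(x-\theta)\phi(x-\theta')/\phi(x)\,dx=e^{\langle\theta,\theta'\rangle}$, every measure $\nu$ on $\mathbb B(c,sr)$ satisfies
$$\int\frac{(\nu*\phi_s)^2}{\phi_s(\cdot-c)}\le|\nu|^2e^{r^2}.\tag{1}$$

## 3 Density extrapolation

This section answers Q1. We first state the structure imposed on the data.

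**Assumption 1.** For known $R\ge\tau$ and $H\ge\log(eR/\tau)$, the support of $P$ lies in $\mathbb B(0,R)$ and can be covered by at most $e^H$ balls of radius $\tau\sqrt H$.

The balls are unknown. For the analysis, we take their centers $a$ in $\mathbb B(0,R)$ and partition the support into cells $S_a\subset\mathbb B(a,\tau\sqrt H)$.

**Example 1.** Let $\theta=G(z)$, where $z$ has any law on the unit ball of $\mathbb R^d$, and $G$ is $R$-Lipschitz with $G(0)=0$. Then $H=d\log(3R/\tau)$ is admissible. A linear $G$ gives the model of Chen et al. (2023) with a bounded latent variable. The map $G$ may also be a deep network whose image intersects itself and spans $\mathbb R^D$. Mixing $k$ such models adds $\log k$ to $H$.

**Lemma 1.** Let $\kappa\ge1$ and $\Lambda\ge H$. There are an integer $J$ with $\kappa\Lambda\le J\le C\kappa\log(e\kappa)\Lambda$, nodes $z_1,\dots,z_J\in(0,\kappa^{-1/2}]$, and weights with $\sum_j|w_j|\le e^{5J}$, all explicit functions of $(\kappa,\Lambda)$, with the following property.

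Let $P$ satisfy Assumption 1. For every $s\ge\tau$ and $c\in\mathbb R^D$,
$$\Big|p_s(y)-\sum_{j=1}^Jw_j\,z_j^{-D}\,p_{s/z_j}\Big(c+\frac{y-c}{z_j}\Big)\Big|\le e^{-\Lambda}\phi_s(y-c)\tag{2}$$
for all $y$ in a set $G_c$ of probability at least $1-e^{-\Lambda}$ under $\mathsf N(c,s^2I_D)$.

The proof is in Appendix A.1. Every level $s/z_j$ in (2) is at least $\sigma$. The factor $z_j^{-D}$ is the Jacobian of a dilation, so each term preserves $L^1$ norms before weighting. Errors are therefore amplified by at most $e^{5J}$, whatever $D$ is.

**Theorem 1.** If $P$ and $P'$ both satisfy Assumption 1, possibly with different supports, then
$$\mathsf{TV}(P_\tau,P'_\tau)\le6e^H\,\mathsf{TV}(P_\sigma,P'_\sigma)^{1/(C\kappa\log(e\kappa))}.$$

The proof is in Appendix A.2.

## 4 Score estimation

We now turn to Q2. We first give an algorithmic guarantee and then show that it is nearly optimal.

### 4.1 Upper bound

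**Theorem 2.** Suppose Assumption 1 holds, and let $0<\epsilon\le1/2$. Put $L=H+\log(1/\epsilon)$ and
$$E=\min\Big\{\kappa L\log(e\kappa),\ \Big(L+\frac{R\sqrt L}{\tau}\Big)\log^2(e\kappa)\Big\},\qquad T=(De^{E})^C.$$
From samples of $P_\sigma$, an algorithm of cost $T$ outputs a distribution $Q$ and a finite set $\mathcal C\subset\mathbb B(0,R)$. With probability at least $1-\epsilon$, the following hold.

**1)** $\mathsf{KL}(P_\tau\|Q)\le\epsilon^2$, and $Q$ can be sampled exactly in expected time $T$.

**2)** The score $\hat{\mathbf s}(\cdot,t)$ of $Q*\mathsf N(0,(t^2-\tau^2)I_D)$ satisfies
$$\int_\tau^\infty t\,\|\hat{\mathbf s}(\cdot,t)-\nabla\log p_t\|_{L^2(P_t)}^2\,dt\le\epsilon^2.$$
For any $y$ and $t>\tau$, an unbiased estimate of $\hat{\mathbf s}(y,t)$ with variance at most $T\tau^2/(t^2-\tau^2)^2$ can be computed in expected time $T$.

**3)** If $\pi$ maps each point to its nearest element of $\mathcal C$, then $\mathsf W_2(\pi_\sharp Q,P)\le C\tau\sqrt L$.

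The proof is in Appendices B.1–B.4.

**Polynomial time.** The noise can be reduced by any fixed factor in time polynomial in $D$, the covering number $e^H$ and $1/\epsilon$. The exponent of $D$ does not depend on $\kappa$.

**Two regimes.** The first term of $E$ applies when the support is large compared with the noise. The second takes over for strong noise or a very fine target resolution.

### 4.2 Lower bound

**Theorem 3.** Let $1\le d\le D$, $0<\epsilon\le1/10$ and $d'=d+\log(1/\epsilon)$. Assume $\sigma\ge C\tau$ and $R\ge C\tau\sqrt{d'}$. Suppose that an estimator uses $n$ samples and achieves $\mathsf{TV}(P_\tau,Q)\le\epsilon$ with probability at least $2/3$, for every $P$ on the radius-$R$ ball of a known $d$-dimensional subspace. Then
$$\log(3n)\ge\frac1C\min\Big\{\kappa d',\ \frac{R\sqrt{d'}}{\tau}\Big\}.$$

The proof is in Appendix B.5. In Example 1, $E$ exceeds this bound by a factor of at most $C\log(3R/\tau)\log^2(e\kappa)$. Up to this factor in the exponent, learning *efficiently* on an unknown nonlinear set costs no more than learning with unlimited computation on a known subspace.

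## 5 Distribution estimation

Letting $\tau$ decrease with $n$ yields a rate for the clean distribution. Let $\mathcal P(d,R)$ consist of the distributions on $\mathbb B(0,R)$ whose support can be covered by $(3R/r)^d$ balls of radius $r$, for every $0<r\le R$.

**Theorem 4.** Let $1\le d\le D$ and $n\ge C$, and put
$$\ell=\log\Big[\Big(\frac R\sigma+\frac\sigma R\Big)\log n\Big],\qquad r_n=d\min\Big\{\frac{\sigma}{\sqrt{\log n}},\ \frac{R}{\log n}\Big\}.$$
If $\log n\ge C(\log D+d\ell^3)$, then
$$\frac{r_n}{C}\le\inf_{\hat P}\sup_{P\in\mathcal P(d,R)}\mathbb E\,\mathsf W_2(\hat P,P)\le C\ell^3r_n,$$
where $\hat P$ ranges over estimators based on $n$ samples of $P_\sigma$. The upper bound is attained by an estimator that can be built and sampled in expected time polynomial in $n$.

The proof is in Appendix C.

**Role of the dimensions.** The error is linear in $d$. The ambient dimension enters only through the requirement $n\ge D^C$.

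**Logarithmic and polynomial rates.** The logarithmic rate is the price of sending the resolution to zero. At any fixed resolution, Theorem 2 gives an error that decays polynomially in $n$.

## 6 Proof sketch of main results

### 6.1 Proof sketch of Theorem 1

Continuing $p_t(y)$ analytically in $t$ at a fixed $y$ loses a factor exponential in $D$. We instead move $y$ along a ray, keeping it at the typical distance from a center. In normalized coordinates, this amounts to studying
$$g_z(y)=\int\exp\big(z\langle y,\theta\rangle-z^2\|\theta\|^2/2\big)\,dP(\theta).$$
A Gaussian $y$ has inner product $O(\sqrt H)$ with each of $e^H$ given unit vectors. The quadratic term therefore controls the linear one on any sector slightly narrower than $|\arg z|<\pi/4$. Interpolation in this sector recovers $g_1$ from values at $z\le\kappa^{-1/2}$. The opening of the sector produces the exponent $\kappa$.

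### 6.2 Proof sketch of Theorem 2

Formula (2) needs accurate noisy densities, and it needs centers close to the data at the *target* scale. Centers accurate only at scale $\sigma$ would force $\Lambda$ to be of order $\kappa L$, making the exponent quadratic in $\kappa$.

We therefore halve the noise level repeatedly. At each level we build a model near the current centers, sample from it, and denoise those samples with the model's own score. The outputs are the next centers. The guarantee for a cell depends only on its own mass, so errors do not accumulate.

The same loop estimates the noisy densities. There the local models come from compressed Hermite features and a likelihood fit.

### 6.3 Proof sketch of Theorems 3 and 4

The even and odd parts of a binomial law are easy to distinguish at level $\tau$ and hard to distinguish at level $\sigma$. Combining $d$ copies through a linear code multiplies the exponent of indistinguishability by $\Omega(d)$. This gives both lower bounds. The upper bound in Theorem 4 follows by optimizing $\tau$.

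## 7 Conclusion and discussion

Low intrinsic dimension makes it possible to generate below the noise level of the training data. The cost is polynomial in the ambient dimension and exponential in the product of the intrinsic dimension and the variance ratio, until the bounded support caps it. This dependence is necessary.

**Training method.** Our estimator uses spectral decompositions, likelihood ascent and extrapolation, and its constants are large. We do not show that gradient descent on a standard score network achieves the same guarantee.

**Remaining gaps.** The upper and lower exponents differ by logarithmic factors. We also assume a known noise level and require the whole support to have small entropy. Allowing a constant fraction of high-dimensional signals remains open.

## A Omitted proofs in Section 3

### A.1 Proof of Lemma 1

Translate and rescale so that $c=0$ and $s=1$. The cells then have radius at most $\sqrt\Lambda$. The function $g_z(y)$ of Section 6.1 is entire in $z$, and for $z>0$,
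$$z^{-D}p_{1/z}(y/z)=\phi(y)g_z(y).$$
It suffices to show that $|g_1(y)-\sum_jw_jg_{z_j}(y)|\le e^{-\Lambda}$ on a suitable set.

**A bound in a sector.** Let $a(\theta)$ be the center of the cell containing $\theta$. Let $G_0$ be the set of $y$ such that
$$\langle y,a\rangle\le3\sqrt\Lambda\|a\|\ \text{ for all centers }a,\qquad\int e^{\langle y,\theta-a(\theta)\rangle^2/(4\Lambda)}dP(\theta)\le e^{3\Lambda}.$$
The integral has Gaussian mean at most $\sqrt2$. The complement of $G_0$ thus has probability at most $e^{H-9\Lambda/2}+\sqrt2e^{-3\Lambda}\le e^{-\Lambda}$.

Put $\chi=2+1/\log(e\kappa)$ and $\gamma=1/(3\log(e\kappa))$. If $|\arg z|\le\pi/(2\chi)$, then $\operatorname{Re}z^2\ge\gamma|z|^2$, because $\cos(\pi/\chi)\ge(\chi-2)/\chi\ge\gamma$.

Write $\theta=a+u$ with $a=a(\theta)$, so that $\|\theta\|^2\ge\|a\|^2/2-\Lambda$. For $y\in G_0$ and $z$ in the sector,
$$\begin{aligned}\operatorname{Re}\Big(z\langle y,\theta\rangle-\frac{z^2\|\theta\|^2}2\Big)&\le3\sqrt\Lambda|z|\|a\|-\frac{\gamma|z|^2\|a\|^2}4+|z||\langle y,u\rangle|+\frac{\gamma\Lambda|z|^2}2\\&\le\frac{9\Lambda}\gamma+2\Lambda|z|^2+\frac{\langle y,u\rangle^2}{4\Lambda}.\end{aligned}$$
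Hence $|g_z(y)|\le\exp(10\Lambda/\gamma+2\Lambda|z|^2)$. For $\operatorname{Re}\zeta\ge0$, define
$$F(\zeta)=e^{2\Lambda(1-z^2)/\gamma}g_z(y),\qquad z=\zeta^{1/\chi}.$$
This function is holomorphic in the open half-plane and continuous on its closure. It satisfies $|F|\le e^{12\Lambda/\gamma}$ and $F(1)=g_1(y)$.

**Interpolation.** Put $h=\kappa^{-\chi/2}/2$, so that $1/(4\kappa)\le h\le1/(2\kappa)$. Define
$$J=\Big\lceil\frac{13\Lambda}{\gamma h}\Big\rceil,\qquad\zeta_j=\frac{hj}J,\qquad z_j=\zeta_j^{1/\chi},\qquad\mathcal B(\zeta)=\prod_{j=1}^J\frac{\zeta-\zeta_j}{\zeta+\zeta_j}.$$
The stated bounds on $J$ and $z_j$ hold. We have $|\mathcal B|=1$ on the imaginary axis, and $0<\mathcal B(1)\le e^{-2\sum_j\zeta_j}\le e^{-hJ}$.

Integrate $2F(\zeta)/[\mathcal B(\zeta)(\zeta^2-1)]$ around large right half-disks. The arcs contribute nothing in the limit. The imaginary axis contributes at most $2\pi\sup|F|$ in modulus. The residue theorem gives
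$$\Big|F(1)-\sum_j\lambda_jF(\zeta_j)\Big|\le\mathcal B(1)\sup|F|\le e^{-\Lambda},\qquad\lambda_j=\frac{2\mathcal B(1)}{(1-\zeta_j^2)\mathcal B'(\zeta_j)}.$$
So (2) holds with $w_j=\lambda_je^{2\Lambda(1-z_j^2)/\gamma}$. Finally,
$$\frac1{|\mathcal B'(\zeta_j)|}=2\zeta_j\prod_{i\ne j}\frac{i+j}{|i-j|}=\zeta_j\frac{(J+j)!}{j!\,j!\,(J-j)!}\le\frac{9^J}2.$$
Since $2\Lambda/\gamma\le J$, we obtain $\sum_j|w_j|\le2J\,9^Je^J\le e^{5J}$. ∎

### A.2 Proof of Theorem 1

Let $\delta=\mathsf{TV}(P_\sigma,P'_\sigma)$ and $\Lambda\ge H$. The two covers have at most $2e^H$ centers in total. For each center $a$, apply Lemma 1 to both distributions with $(c,s)=(a,\tau)$, and let $A_a$ be the intersection of the two good sets. Adding noise does not increase total variation, so
$$\int_{A_a}|p_\tau-p'_\tau|\le2e^{-\Lambda}+2e^{5J}\delta.$$

By (1) and Cauchy–Schwarz, the noised cell $S_a$ puts mass at most $P(S_a)\sqrt{2e^{H-\Lambda}}$ outside $A_a$. The same holds for the cells of $P'$. Therefore
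$$\mathsf{TV}(P_\tau,P'_\tau)\le2e^H(e^{-\Lambda}+e^{5J}\delta)+\sqrt{2e^{H-\Lambda}}.$$

If $\delta=0$, let $\Lambda\to\infty$. Otherwise take $\Lambda=\log(1/\delta)/(C\kappa\log(e\kappa))$ with $C$ large. If $\Lambda\ge H$, then $e^{5J}\delta\le e^{-\Lambda}$ and the distance is at most $6e^{H-\Lambda/2}$. If $\Lambda<H$, that bound exceeds one and holds trivially. ∎

## B Omitted proofs in Section 4

### B.1 Local models

Fix $\Lambda\ge H$, a level $s\ge\tau$, and a set $\mathcal C\subset\mathbb B(0,R)$ of $K\le e^\Lambda$ centers. Put
$$b=\frac1K\sum_{c\in\mathcal C}\phi_s(\cdot-c).$$
Call a measure $\nu\le P$ *covered* if it is supported within distance $s\sqrt\Lambda$ of $\mathcal C$. Such a measure splits as $\sum_c\nu_c$, with $\nu_c$ supported on $\mathbb B(c,s\sqrt\Lambda)$. By (1), the bound $b\ge\phi_s(\cdot-c)/K$ and the triangle inequality,
$$\int(\nu*\phi_s)^2/b\le e^{2\Lambda}.\tag{3}$$

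A *$\Lambda$-model at $(s,\mathcal C)$* is a function $q$ that we can evaluate, with $0\le q\le Bb$ for a known $B\le(De^\Lambda)^C$, such that
$$\int q\le1+e^{-\Lambda},\qquad\int\sqrt{q\,(\nu*\phi_s)}\ge|\nu|-e^{-\Lambda}\quad\text{for every covered }\nu.\tag{4}$$

### B.2 From local models to densities

In this subsection $L\ge\max\{H,2\}$ is arbitrary and $\Lambda=2000L$. A cell is *heavy* if $P(S_a)\ge e^{-5L}$. The other cells have total mass at most $e^{-4L}$.

**Lemma 2.** Given a $\Lambda$-model at $(s,\mathcal C)$, we can draw a random point $\hat v\in\mathbb B(0,R)$ using $(De^L)^C$ expected operations and evaluations of $q$. For every heavy cell $S_a$ that lies within $s\sqrt\Lambda$ of $\mathcal C$,
$$\mathbb P\big(\|\hat v-a\|\le20s\sqrt L\big)\ge e^{-20L}/16.$$

*Proof.* Rescale so that $s=1$, and let $\bar q$ be the probability density proportional to $q+b$.

**Affinity.** Let $\alpha=P(S_a)$ and $\phi^a=\phi(\cdot-a)$. Write $P|_{S_a}*\phi=\alpha h\phi^a$, so that $\int h^2\phi^a\le e^H$ by (1). Apply (4) and split according to whether $h\le M$:
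$$\frac{\sqrt\alpha}2\le\int\sqrt{qh\phi^a}\le\sqrt M\int\sqrt{q\phi^a}+\sqrt{\frac{2e^H}M}.$$
Take $M=32e^H/\alpha$. Since $\bar q\ge q/3$,
$$\int\sqrt{\bar q\phi^a}\ge\alpha e^{-H/2}/40\ge e^{-10L}.\tag{5}$$

**Procedure.** Draw $X\sim\bar q$ by rejection from $b$, and draw $t$ uniformly from $(0,1/2)$. Set $Y_t=tX+\sqrt{t(1-t)}Z$ and
$$v_t=\frac{\mathbb E[X\mid Y_t]-Y_t}{1-t}.$$

Under the prior $b$, the posterior of $X$ is an explicit mixture of the laws $\mathsf N(Y_t+(1-t)c,(1-t)I_D)$. The posterior under $\bar q$ is at most $B+1$ times this one, so it can be sampled by rejection. Its second moment about $Y_t$ is at most $(B+1)(D+e^{2L})$.

An average of $(De^L)^C$ posterior samples therefore estimates $v_t$ within distance one, with conditional probability at least $1/2$. Let $\hat v$ be the projection of this estimate onto $\mathbb B(0,R)$.

**Analysis.** Let $\mathbb W$ be the law of the path $Y_t=at+W_t$ on $[0,1]$, where $W$ is Brownian motion. Let $M_t=\mathbb E_{\mathbb W}[(\bar q/\phi^a)(Y_1)\mid\mathcal F_t]$. The measure $\mathbb Q=M_1\mathbb W$ is the law of a Brownian bridge from $0$ to $X\sim\bar q$, which matches the procedure.

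Differentiating the Gaussian kernel gives $dM_t=M_t\langle v_t-a,dW_t\rangle$ for $t<1$. Hence $\sqrt{M_t}\exp(\frac18\int_0^t\|v_r-a\|^2dr)$ is a positive local martingale. With $I=\int_0^1\|v_r-a\|^2dr$, Fatou's lemma gives
$$\mathbb E_{\mathbb W}\big[\sqrt{M_1}\,e^{I/8}\big]\le1.$$

By (5), $\mathbb E_{\mathbb W}\sqrt{M_1}\ge e^{-10L}$. Thus $\mathbb E_{\mathbb W}[\sqrt{M_1};\,I\le88L]\ge e^{-10L}-e^{-11L}\ge e^{-10L}/2$. Cauchy–Schwarz yields $\mathbb Q(I\le88L)\ge e^{-20L}/4$.

On this event, $\|v_t-a\|^2\le352L$ for at least half of the times $t\in(0,1/2)$. The claim follows because $\sqrt{352L}+1\le20\sqrt L$. ∎

**Lemma 3.** Let $s_*\ge\tau$. Suppose that a $\Lambda$-model can be built at any $(s,\mathcal C)$ with $s\ge s_*$, at cost $T_0$ and with failure probability at most $e^{-\Lambda}$. Then, at cost $T_0(De^L)^C$ and with probability at least $1-e^{-L}$, we obtain a set $\mathcal C$ and a $\Lambda$-model $q$ at $(s_*,\mathcal C)$ such that

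- every heavy cell lies within $s_*\sqrt\Lambda$ of $\mathcal C$;
- $\|q-p_{s_*}\|_1\le e^{-L}$.

*Proof.* Start from $s=\max\{R,s_*\}$ and $\mathcal C=\{0\}$, where all cells are covered. Build a model. If $s>s_*$, replace $\mathcal C$ by $\lfloor e^{24L}\rfloor$ independent outputs of Lemma 2, replace $s$ by $s'=\max\{s/2,s_*\}$, and repeat.

A given heavy center is missed with probability at most $\exp(-e^{4L}/32)\le e^{-5L}$. If none is missed, every heavy cell lies within
$$20s\sqrt L+\tau\sqrt H\le41s'\sqrt L\le s'\sqrt\Lambda$$
of the new set. There are at most $2L$ levels, so the total failure probability is at most $2L(e^{-4L}+e^{-\Lambda})\le e^{-L}$.

At the last level, apply (4) to the restriction of $P$ to the heavy cells. This gives
$$\int(\sqrt q-\sqrt{p_{s_*}})^2\le2e^{-4L}+3e^{-\Lambda}\le4e^{-4L}.$$
By Cauchy–Schwarz, $\|q-p_{s_*}\|_1\le5e^{-2L}\le e^{-L}$. ∎

### B.3 Construction of local models

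**Lemma 4.** Let $L'\ge\max\{H,2\}$ and $t\ge\tau$. With probability at least $1-e^{-L'}$, we can find $\hat p_t$ with $\|\hat p_t-p_t\|_1\le e^{-L'}$

(a) at cost $(De^{L'})^C$, if $t\ge\sigma$;

(b) at cost $D^C(e\kappa)^{CL'}$, if $t^2L'\ge R^2$.

*Proof.* Part (b) is the last claim of Lemma 8, with $c=0$, $s=t$ and $\Lambda=L'$.

For (a), by Lemma 3 it suffices to build a $\Lambda$-model at any $(s,\mathcal C)$ with $s\ge\sigma$, at cost $(De^\Lambda)^C$. Apply Lemma 8 at each $c\in\mathcal C$ with parameter $5\Lambda$, obtaining features $f_c$. Concatenate them as
$$f(y)=\Big(\frac{\phi_s(y-c)}{b(y)}\,f_c\Big(\frac{y-c}s\Big)\Big)_{c\in\mathcal C}.$$

This change of variables and weighting maps $L^2(\phi)$ to $L^2(b)$ with norm at most $\sqrt K$. So for every covered $\nu$, the function $g=(\nu*\phi_s)/b$ is within $K^{3/2}e^{-5\Lambda}\le e^{-\Lambda}/5$ of some $\langle\beta,f\rangle$ in $L^2(b)$. By Lemma 8 and (3), the dimension of $f$ and the norms of $f$, $g$ and $\beta$ are at most $(De^\Lambda)^C$.

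We can sample $P_s$ by adding noise. Lemma 9, with $\Pi=P_s$ and $\eta=e^{-\Lambda}/5$, returns $u$ such that $q=ub$ satisfies (4). The failure probability is at most $Ke^{-5\Lambda}+\eta\le e^{-\Lambda}$. ∎

**Lemma 5.** Let $\kappa_*\ge1$, let $J$ be given by Lemma 1 for the parameters $(\kappa_*,8\Lambda)$, and put $L'=5J+8\Lambda$. Given estimates of the $J$ densities $p_{s/z_j}$ with $L^1$ error at most $e^{-L'}$, an explicit formula gives a $\Lambda$-model at $(s,\mathcal C)$.

*Proof.* For $c\in\mathcal C$, let $q_c$ be the sum in (2), with the estimates in place of the true densities. Then
$$\int_{G_c}|q_c-p_s|\le e^{-8\Lambda}+e^{5J-L'}=2e^{-8\Lambda}.$$
Put $B=e^{4\Lambda}$ and define
$$q=\sum_{c\in\mathcal C}\frac{\phi_s(\cdot-c)}{Kb}\,\min\{(q_c)_+,Bb\}.$$
This formula does not use the unknown sets $G_c$.

The weights sum to one. On $G_c$, the clipped $q_c$ differs from $\min\{p_s,Bb\}$ by at most $|q_c-p_s|$. Off $G_c$, it differs by at most $Bb$. Hence
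$$\|q-\min\{p_s,Bb\}\|_1\le2Ke^{-8\Lambda}+Be^{-8\Lambda}\le e^{-2\Lambda}.$$
In particular $\int q\le1+e^{-\Lambda}$.

For a covered $\nu$, we have $\nu*\phi_s\le p_s$, and (3) gives $\int(\nu*\phi_s-Bb)_+\le e^{2\Lambda}/B=e^{-2\Lambda}$. Therefore
$$\int\sqrt{q\,(\nu*\phi_s)}\ge\int\min\{q,\nu*\phi_s\}\ge|\nu|-2e^{-2\Lambda}\ge|\nu|-e^{-\Lambda}.\qquad∎$$

### B.4 Proof of Theorem 2

Let $L$ be as in the theorem. Put $L_0=C_0L$ for a large absolute constant $C_0$, and $\Lambda=2000L_0$. Run Lemma 3 with parameter $L_0$ and $s_*=\tau$, building every model by Lemma 5.

**Cost.** The required density estimates are at levels $t\ge\tau\sqrt{\kappa_*}$, with
$$\kappa_*L\le L'\le C\kappa_*\log(e\kappa_*)L.$$
If the first term attains the minimum in $E$, take $\kappa_*=\kappa$ and use Lemma 4(a). Otherwise take $\kappa_*=1+R/(\tau\sqrt L)$, which is then at most $\kappa$. In that case $t^2L'\ge\tau^2\kappa_*^2L\ge R^2$, so Lemma 4(b) applies.

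In both cases a model fails with probability at most $Je^{-L'}\le e^{-\Lambda}$, and the total cost is $(De^E)^C$. We work on the success event of Lemma 3, which has probability at least $1-\epsilon$.

**Item 1.** Let $Q$ have density $\hat q$ proportional to $q+e^{-L_0}b$. Then $\|\hat q-p_\tau\|_1\le4e^{-L_0}$. The ratio $\hat q/b$ lies between $e^{-L_0}/2$ and $(De^L)^C$, so $Q$ can be sampled by rejection.

Let $\rho=p_\tau/\hat q$. Applying (1) at any one center gives
$$\mathbb E_{P_\tau}\rho\le A:=2\exp(L_0+\Lambda+4R^2/\tau^2).$$
Put $M=(Ae^{L_0})^2$. For $1\le\rho\le M$ we have $\rho\log\rho\le(\rho-1)(1+\log M)$. For $\rho>M$ we have $\log\rho\le\rho/\sqrt M$. Since $R/\tau\le e^H$,
$$\mathsf{KL}(P_\tau\|Q)\le4e^{-L_0}(1+\log M)+e^{-L_0}\le Ce^{-L_0}(L_0+e^{2H})\le\epsilon^2.$$

**Item 2.** Let $Q_t=Q*\mathsf N(0,(t^2-\tau^2)I_D)$. For $t>\tau$, both $P_t$ and $Q_t$ have smooth densities comparable to Gaussian mixtures with bounded means. De Bruijn's identity gives
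$$\frac d{dt}\mathsf{KL}(P_t\|Q_t)=-t\,\|\hat{\mathbf s}(\cdot,t)-\nabla\log p_t\|^2_{L^2(P_t)}.$$
Integrate, and use $0\le\mathsf{KL}(P_t\|Q_t)\le\mathsf{KL}(P_\tau\|Q)$.

For evaluation, let $X\sim Q$. Tweedie's formula reads
$$\hat{\mathbf s}(y,t)=\frac{\mathbb E[X\mid X+\sqrt{t^2-\tau^2}Z=y]-y}{t^2-\tau^2}.$$
The posterior under the prior $b$ is an explicit Gaussian mixture with total variance at most $R^2+D\tau^2$. The posterior under $Q$ is at most $(De^L)^C$ times it. One rejection sample therefore gives the required estimate.

**Item 3.** Let $X=\theta+\tau Z$ with $\theta$ in a heavy cell, and choose $c_*\in\mathcal C$ within $\tau\sqrt\Lambda$ of $\theta$. With probability at least $1-e^{-\Lambda}$, we have $\langle Z,c-c_*\rangle\le2\sqrt\Lambda\|c-c_*\|$ for all $c\in\mathcal C$. On this event, $c=\pi(X)$ satisfies
$$\|c-c_*\|^2\le2\langle X-c_*,c-c_*\rangle\le6\tau\sqrt\Lambda\,\|c-c_*\|.$$
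So $\|\pi(X)-\theta\|\le7\tau\sqrt\Lambda$.

Couple $X$ maximally with a sample of $Q$. The exceptional events have total probability at most $4e^{-L_0}$, and on them the distance is at most $2R$. Hence
$$\mathsf W_2^2(\pi_\sharp Q,P)\le49\tau^2\Lambda+16R^2e^{-L_0}\le C\tau^2L.\qquad∎$$

### B.5 Proof of Theorem 3

**Lemma 6.** Let $m,k\ge1$ be integers, and let $\Delta>0$ satisfy
$$\Delta\sqrt k\le2^{-19}\sigma,\qquad\Delta k\sqrt m\le2R.\tag{6}$$
There are distributions $P^0,P^1$ on the grid $\{\Delta(i-k/2):0\le i\le k\}^m\subset\mathbb B(0,R)$ with $\mathsf{TV}(P^0_\sigma,P^1_\sigma)\le2^{-km}$. The parities of the indices of any support point of $P^0$ and any support point of $P^1$ differ in more than $m/10$ coordinates.

*Proof.* Let $\nu$ be the law of $\Delta(I-k/2)$ with $I\sim\mathrm{Bin}(k,1/2)$. Let $\nu_0,\nu_1$ be its conditional laws given the parity of $I$. Then $\nu_x=\nu+(-1)^x\omega$, where $\omega=2^{-k}(\delta_{-\Delta/2}-\delta_{\Delta/2})^{*k}$. In one dimension,
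$$\|\omega*\phi_\sigma\|_1\le(\Delta/2)^k\|\phi_\sigma^{(k)}\|_1\le\Big(\frac{\Delta}{2\sigma}\Big)^k\sqrt{k!}\le2^{-20k}.$$

A Hamming ball of radius $m/10$ in $\mathbb F_2^m$ has at most $2^{0.47m}$ points. The greedy Gilbert–Varshamov construction therefore gives a linear code $V^\perp$ of dimension $\lceil m/2\rceil$ and minimum weight greater than $m/10$. Its dual $V$ has at most $2^{m/2}$ words, so some $v$ is at distance greater than $m/10$ from $V$.

Let $P^0$ and $P^1$ be the averages of $\bigotimes_i\nu_{x_i}$ over $x\in V$ and over $x\in V+v$. Expand the products. Only terms whose set of $\omega$-factors is a word of $V^\perp$ survive the averaging. The zero word cancels in the difference. Thus
$$\mathsf{TV}(P^0_\sigma,P^1_\sigma)\le2^m(2^{-20k})^{m/10}\le2^{-km}.\qquad∎$$

To prove Theorem 3, embed these distributions in the given subspace. If $\mathsf{TV}(P^0_\tau,P^1_\tau)>2\epsilon$, a successful estimator distinguishes them with advantage $1/3$, so $3n\ge2^{km}$. We make two choices of $(m,\Delta)$. In each, $k$ is the largest integer satisfying (6), and the hypotheses ensure $k\ge1$.

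**Dependence on $d$.** Take $m=d$ and $\Delta=10\tau$. Rounding a sample at level $\tau$ recovers each parity except with probability less than $10^{-6}$. By Markov's inequality, fewer than $m/20$ parities are wrong with probability at least $0.99$. Hence $\mathsf{TV}(P^0_\tau,P^1_\tau)\ge0.98$. Here $km\ge C^{-1}\min\{\kappa d,R\sqrt d/\tau\}$.

**Dependence on $\epsilon$.** Take $m=1$ and $\Delta=\pi\tau/\sqrt{2\log(1/(3\epsilon))}$. The Fourier transform of $\omega$ has modulus one at $\pi/\Delta$, so
$$\mathsf{TV}(P^0_\tau,P^1_\tau)=\|\omega*\phi_\tau\|_1\ge e^{-\pi^2\tau^2/(2\Delta^2)}=3\epsilon.$$
Here $k\ge C^{-1}\min\{\kappa\log(1/\epsilon),R\sqrt{\log(1/\epsilon)}/\tau\}$.

One of $d$ and $\log(1/\epsilon)$ is at least $d'/2$, which finishes the proof. ∎

## C Omitted proofs in Section 5

Write $N=\log n$.

**Lower bound.** Apply Lemma 6 with $m=d$ and $k=\lceil\log_2(4n)/d\rceil\le CN/d$, taking the largest $\Delta$ allowed by (6). The two supports are at Euclidean distance at least $\Delta\sqrt{d/10}\ge r_n/C$. The laws of the $n$ observations are within total variation $1/4$. Under one of the two distributions, any estimator therefore errs by at least half that distance with probability at least $3/8$.

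**Upper bound.** For a large absolute constant $A$, set
$$H=3d\ell,\qquad\epsilon=e^{-H},\qquad\tau=A\ell^2\sqrt H\,\min\{\sigma/\sqrt N,\ R/N\}.$$
The hypothesis on $n$ gives $\tau\le R$. Also $\log(3R/\tau)\le3\ell$, so Assumption 1 holds. If $\tau>\sigma$, first add noise to bring the samples to level $\tau$.

In either case $\log(e\kappa)\le3\ell$, and
$$E\le C\ell^2\Big(H+\min\Big\{\frac{\sigma^2H}{\tau^2},\frac{R\sqrt H}\tau\Big\}\Big)\le Cd\ell^3+\frac{CN}A.$$
For large $A$, the cost in Theorem 2 is thus at most $n$. Return $\hat P=\pi_\sharp Q$, or the point mass at the origin if the algorithm aborts. Then
$$\mathbb E\,\mathsf W_2(\hat P,P)\le C\tau\sqrt H+2Re^{-H}\le C\ell^3r_n.\qquad∎$$

## D Helper lemmas

The lemmas in this appendix do not use Assumption 1.

### D.1 Compression of moment tensors

**Lemma 7.** Let $\mu$ be any distribution on $\mathbb R^D$. Suppose each sample consists of $10k$ conditionally independent views $y_i\sim\mathsf N(\vartheta,I_D)$ of one $\vartheta\sim\mu$. Let $0<\lambda<1$.

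At cost $(De^k/\lambda)^C$ and with probability at least $1-\lambda$, we can find linear maps $W_j:(\mathbb R^D)^{\otimes j}\to\mathbb R^{r_j}$, $0\le j\le k$, with orthonormal rows. They can be evaluated on product tensors within the same cost. For every $\nu\le\mu$ supported on the unit ball,
$$\Big\|(I-W_j^\top W_j)\int\vartheta^{\otimes j}d\nu\Big\|\le j\sqrt{6\lambda}.$$

*Proof.* We use the following case of Carbery and Wright (2001, Theorem 8). If $V$ is a nonnegative polynomial of degree at most two in a Gaussian vector and $\mathbb EV=1$, then $\mathbb P(V\le x)\le C\sqrt x$. In particular $\mathbb EV^{-1/4}\le C$.

Let $\Psi$ be a nonzero vector-valued multilinear function of $i$ independent Gaussian vectors. The conditional expectation of $\|\Psi\|^2$ given the first $l$ vectors is a nonnegative quadratic in the $l$-th vector. Applying the bound to successive ratios of these conditional expectations gives
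$$\mathbb E\|\Psi\|^{-1/2}\le C^i\,(\mathbb E\|\Psi\|^2)^{-1/4}.\tag{7}$$

Set $W_0=1$, and suppose $W_{t-1}$ has been built. Put $p=r_{t-1}D$. If $p=0$, all later maps are zero. Otherwise, for blocks $\mathbf y,\mathbf y'$ of $t$ views each, define
$$u(\mathbf y)=(W_{t-1}\otimes I_D)(y_1\otimes\dots\otimes y_t),\qquad\Psi=\Big(\frac{u(\mathbf y)u(\mathbf y')^\top}p,\ \frac{\langle u(\mathbf y),u(\mathbf y')\rangle}{\sqrt p}\Big).$$
Write $u_\vartheta=u(\vartheta,\dots,\vartheta)$ and $S(\vartheta)^2=\mathbb E[\|\Psi\|^2\mid\vartheta]$.

**Filtering.** As a linear map on tensors of order $2t$, $\Psi$ has squared Hilbert–Schmidt norm $2$. If $\|\vartheta\|\le1$, each view has second moment matrix at most $2I_D$, so $S(\vartheta)^2\le2\cdot4^t$.

Use $8t$ views to form four conditionally independent copies of $\Psi$. Accept the sample if all four satisfy $\|\Psi\|^2\le16\cdot4^t$, and let $w(\vartheta)$ be the acceptance probability. Markov's inequality gives $w\ge(7/8)^4\ge1/2$ on the unit ball.

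For an arbitrary $\vartheta$, (7) shows that one copy passes with probability at most $C^tS(\vartheta)^{-1/2}$. Hence
$$w(\vartheta)S(\vartheta)^2\le\Gamma:=C^k\qquad\text{for all }\vartheta.\tag{8}$$

**Spectral step.** Use $2t$ further views to form $\mathbf 1\{\text{accept}\}\,u(\mathbf y)u(\mathbf y')^\top$. Its mean is
$$M=\int w(\vartheta)\,u_\vartheta u_\vartheta^\top\,d\mu\succeq0.$$
By (8), its mean squared Frobenius norm is at most $p^2\Gamma$. The second component of $\Psi$ has conditional mean $\|u_\vartheta\|^2/\sqrt p$, so (8) also gives $\operatorname{tr}M\le\sqrt{p\Gamma}$.

A symmetrized average $\hat M$ of $\lceil kp^2\Gamma/\lambda^3\rceil$ samples is within $\lambda$ of $M$ in operator norm, with probability at least $1-\lambda/k$. Let the columns of $U_t$ be the orthonormal eigenvectors of $\hat M$ with eigenvalue at least $2\lambda$. Set $W_t=U_t^\top(W_{t-1}\otimes I_D)$. Then
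$$r_t\le\operatorname{tr}M/\lambda\le\sqrt{r_{t-1}D\Gamma}/\lambda.$$
By induction, $r_t\le D\Gamma/\lambda^2$ for all $t$. Only the matrices $U_t$ are stored, which gives the stated cost.

**Error.** Let $N_t=I-U_tU_t^\top$. We have $N_tMN_t\preceq3\lambda I$. Since $w\ge1/2$ on the unit ball,
$$\int N_tu_\vartheta u_\vartheta^\top N_t\,d\nu\preceq6\lambda I.$$
Cauchy–Schwarz, applied to each coordinate of $\vartheta^{\otimes(j-t)}$, yields
$$\Big\|\int N_tu_\vartheta\otimes\vartheta^{\otimes(j-t)}d\nu\Big\|^2\le6\lambda\int\|\vartheta\|^{2(j-t)}d\nu\le6\lambda.$$
The claim follows from the telescoping identity
$$I-W_j^\top W_j=\sum_{t=1}^j\big[(W_{t-1}\otimes I_D)^\top N_t(W_{t-1}\otimes I_D)\big]\otimes I_D^{\otimes(j-t)}.\qquad∎$$

### D.2 Local features

**Lemma 8.** Let $s>0$, $c\in\mathbb R^D$, $\Lambda\ge1$ and $\varrho=\max\{1,\sigma/s\}$. From samples of $P_\sigma$, at cost $T_1=D^C(e\varrho)^{C\Lambda}$ and with probability at least $1-e^{-\Lambda}$, we can find a vector-valued function $f$ with $\int\|f\|^2\phi\le T_1$ and the following property.

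For every $\nu\le P$ supported on $\mathbb B(c,s\sqrt\Lambda)$, there is $\beta$ with $\|\beta\|^2\le e^\Lambda$ such that
$$\|g_\nu-\langle\beta,f\rangle\|_{L^2(\phi)}\le e^{-\Lambda},\qquad g_\nu(x)=\frac{(\nu*\phi_s)(c+sx)}{\phi_s(sx)}.$$
If $P$ itself is supported on this ball, we also obtain $\hat p_s$ with $\|\hat p_s-p_s\|_1\le e^{-\Lambda}$.

*Proof.* Take $c=0$ and $s=1$. After adding noise if needed, the samples are $X=\theta+\varrho Z$. Put $k=\lceil10\Lambda\rceil$ and $m=10k$. Draw independent standard Gaussian vectors $Z_1,\dots,Z_m$, with average $\bar Z$. Given $\theta$, the vectors
$$y_i=X/(\varrho\sqrt m)+Z_i-\bar Z$$
are independent with law $\mathsf N(\theta/(\varrho\sqrt m),I_D)$. Apply Lemma 7 to these views.

Let $\mathrm{He}_j$ be the Hermite tensors and $M_j=\int\theta^{\otimes j}d\nu$. We have the orthogonal expansion $g_\nu=\sum_j\langle M_j,\mathrm{He}_j\rangle/j!$. Every tensor $A$ satisfies $\|\langle A,\mathrm{He}_j\rangle\|^2_{L^2(\phi)}\le j!\|A\|^2$. For $0\le j\le k$, define
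$$\bar f_j=W_j\mathrm{He}_j/\sqrt{j!},\qquad\beta_j=W_jM_j/\sqrt{j!}.$$
Then $\int\|\bar f_j\|^2\phi\le r_j$ and $\|\beta\|^2\le\sum_j\Lambda^j/j!=e^\Lambda$. Moreover,
$$\|g_\nu-\langle\beta,\bar f\rangle\|_{L^2(\phi)}\le\Big(\sum_{j>k}\frac{\Lambda^j}{j!}\Big)^{1/2}+\sum_{j\le k}\frac{(\varrho\sqrt m)^j\,j\sqrt{6\lambda}}{\sqrt{j!}}\le e^{-5\Lambda}+k^2\varrho^ke^{m/2}\sqrt{6\lambda}.$$
The choice $\lambda=(e\varrho)^{-C\Lambda}$ makes this at most $2e^{-5\Lambda}$.

To evaluate the features, put $G_i=\sqrt m(Z_i-\bar Z)$. Then
$$\mathrm{He}_j(x)=\mathbb E\big[(x+G_1)\otimes\dots\otimes(x+G_j)\big],$$
because both sides are polynomials with mean $\theta^{\otimes j}$ under every $\mathsf N(\theta,I_D)$. Define $f_j$ by replacing this expectation in $\bar f_j$ with an average over $S$ draws, which are then kept fixed. We have
$$\mathbb E\|f_j-\bar f_j\|^2_{L^2(\phi)}\le\frac{r_jm^j}{j!\,S}\le\frac{r_je^m}S.$$
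With $S=D^C(e\varrho)^{C\Lambda}$, Markov's inequality gives $\|f-\bar f\|_{L^2(\phi)}\le e^{-6\Lambda}$, except with probability $e^{-5\Lambda}$. This proves the first claim, with error at most $3e^{-5\Lambda}$.

For the last claim, take $\nu=P$. The vector $(\varrho\sqrt m)^jW_j(y_1\otimes\dots\otimes y_j)/\sqrt{j!}$ is unbiased for $\beta_j$, with second moment at most $r_j(2\varrho^2)^ke^m$. Averaging gives $\hat\beta$ with $\|\langle\hat\beta-\beta,f\rangle\|_{L^2(\phi)}\le e^{-5\Lambda}$, within the stated cost and failure probability. Return $\hat p=\phi\,\langle\hat\beta,f\rangle$. ∎

### D.3 Fitting a density from signed features

**Lemma 9.** Let $b$ be a density that we can sample, and let $f:\mathbb R^D\to\mathbb R^p$ be a function that we can evaluate. Let $F\ge\max\{1,p,\int\|f\|^2b\}$ and $0<\eta<1/10$. Suppose we can sample a distribution $\Pi$.

With $(F/\eta)^C$ samples, evaluations and further operations, we can find $u$ with $0<u\le3F^2/\eta^2$ such that, with probability at least $1-\eta$,
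$$\int ub\le1+2\eta,\qquad\int\sqrt{ug}\,b\ge\int gb-5\eta.$$
The second bound holds simultaneously for all $g\ge0$ such that $gb\le\Pi$, $\int g^2b\le F$, and $\|g-\langle\beta,f\rangle\|_{L^2(b)}\le\eta$ for some $\beta$ with $\|\beta\|^2\le F$.

*Proof.* Put $B=F^2/\eta^2$ and $\xi=\eta^3/(27BF)$. Start from $u\equiv1$. We maintain $\eta/3\le u\le3B$.

**Iteration.** Let $G=\{u\le B,\ \|f\|^2\le B\}$. Consider the tests
$$h_0=-\mathbf 1\{u>\eta\},\qquad h_v=\mathbf 1_G\,\frac{\eta^2\langle v,f\rangle^2}{9Bu^2}\quad(\|v\|=1).$$
They take values in $[-1,1]$. Define the advantage of a test by $A(h)=\mathbb E_\Pi h-\int hub$.

The map $v\mapsto A(h_v)$ is a quadratic form. From fresh samples, estimate its matrix within $\xi$ in operator norm, and estimate $A(h_0)$ within $\xi$. An eigendecomposition finds the test $h$ with the largest estimated advantage. If that estimate is below $2\xi$, stop. Otherwise replace $u$ by $u\exp(\xi h/(6B))$. The bounds on $u$ are preserved.

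Since $e^x\le1+x+x^2$ for $|x|\le1$, each update increases $\mathbb E_\Pi\log u-\int ub$ by at least $\xi^2/(12B)$. This potential starts at $-1$ and never exceeds $\log(3B)$. There are thus $(F/\eta)^C$ iterations. All averaged quantities have norm at most $3B$, so $(F/\eta)^C$ samples make every estimate accurate with probability at least $1-\eta$. We evaluate $u$ by replaying the updates.

**Termination.** At the end, all advantages are at most $3\xi$. The test $h_0$ gives $\int ub\le1+\eta+3\xi\le1+2\eta$.

Put $\rho=g/u$, $\hat\rho=\langle\beta,f\rangle/u$ and $\delta=|\hat\rho-\rho|$. The test in direction $\beta$, together with $gb\le\Pi$, gives
$$\int_G\hat\rho^2(\rho-1)\,ub\le27\xi BF/\eta^2=\eta.$$

We claim that, pointwise,
$$\hat\rho^2(\rho-1)\ge\rho(\rho-1)-2\delta-\delta^2.$$
For $\rho\le1$, this follows from $\hat\rho^2\le\rho+2\delta+\delta^2$. For $\rho>1$, use $\hat\rho^2\ge2\hat\rho-1\ge\rho+(\rho-1)-2\delta$ and complete the square.

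We have $\int\delta\,ub\le\eta$, and $\int\delta^2ub\le3\eta$ because $u\ge\eta/3$. Hence $\int_G\rho(\rho-1)\,ub\le6\eta$. Convexity of $\rho^{-1/2}$ gives $\sqrt\rho\ge\rho-\rho(\rho-1)/2$, and therefore
$$\int\sqrt{ug}\,b\ge\int_Ggb-3\eta.$$
Finally, Markov's inequality gives $\int_{G^c}b\le(2+F)/B\le3\eta^2/F$. By Cauchy–Schwarz, $\int_{G^c}gb\le2\eta$. ∎
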